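\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\In}{\dot{\mathcal{A}}}
\newcommand{\KL}{D_{KL}}
\newcommand{\one}{\mathbb{I}}

\title{GFlowNet Exploration by Backward Policies:\\ On-Policy Training in Polynomial Time on Every DAG}
\author{Claude}
\date{Autonomous unpublished manuscript}

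\begin{document}
\maketitle

\begin{abstract}
On-policy training of Generative Flow Networks (GFlowNets) can miss modes, and the usual remedy is an off-policy sampler. Niu et al.\ (2024) suggested that a guided backward policy, trained jointly with the forward policy, could take over this role. We prove that it can, with one guide that serves for all graphs and rewards. The guide is the time reversal of the forward policy with one unit of mass added on every edge. It is learned by a local rule that never evaluates the reward, while the forward policy takes plain on-policy stochastic gradient steps on the trajectory balance loss. On every directed acyclic graph, written with binary decisions, the tabular algorithm reaches error $\epsilon$ with high probability after $\mathrm{poly}(|\cA|,\kappa)\log(1/\epsilon)$ trajectories. Here $|\cA|$ is the number of edges and rewards lie in $[1/\kappa,\kappa]$. No coverage assumption is made. The limit is an exact sampler, namely the analytic center of the flow polytope. In contrast, on a graph with $O(m^2)$ edges and constant reward, the same forward update needs $2^{\Omega(m)}$ trajectories with the uniform, maximum-entropy, loss-trained or likelihood-maximizing backward policy.
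\end{abstract}

\section{Introduction}
A Generative Flow Network (GFlowNet) builds an object $x$ by walking along a Directed Acyclic Graph (DAG), and is trained so that the walk stops at $x$ with probability proportional to a reward $R(x)$~\citep{bengio2021,bengio2023}. Training compares the forward policy with a backward policy, which divides the reward of each object among the paths leading to it. Every backward policy yields a correct sampler, so this choice matters only through its effect on training.

When trajectories are drawn from the forward policy, a gradient step on the Trajectory Balance (TB) loss is a policy-gradient step in the sense of Reinforcement Learning (RL)~\citep{malkin2023,niu2024}. Such training learns only about the part of the graph that it visits. Accordingly, existing convergence guarantees assume that the training distribution covers the relevant states or trajectories, or have constants that depend on this coverage~\citep{yu2025,hu2026,brunswic2026}. On-policy coverage can be exponentially poor even in a small graph.

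\citet{niu2024} proposed a coupled strategy in which the forward policy is trained on-policy while the backward policy is pulled towards a \emph{guide}. They argued that designing the guide can stand in for designing an off-policy sampler. Their evidence included a hand-made guide for hyper-grids, and their convergence theorem concerns stationary points. It is not obvious that the proposal can work in general. A backward policy cannot raise the target probability of any object, so it cannot directly reward the discovery of a new one. Moreover, a guide that depends on the forward policy is a moving target.

We show that the proposal works on every DAG, with no knowledge of the task. Our contributions are the following.
\begin{itemize}
\item We introduce the \emph{add-one guide}. Under it, the on-policy TB loss bounds the KL divergence to the target up to a polynomial factor, for any forward policy whose one-step probabilities are not too small (Proposition~\ref{prop:guide}). This holds for every parametrization.
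\item We give a coupled algorithm that uses one forward trajectory, one backward trajectory and one reward evaluation per iteration. With tabular policies and a constant step size, it converges globally at a linear rate. The sample complexity is polynomial for bounded out-degree, to which every DAG can be reduced. The limit is the exact sampler that maximizes the product of the edge flows (Theorem~\ref{thm:main} and Corollary~\ref{cor:all}).
\item We prove that the gain comes from the backward policy. From the same initialization, the same forward update takes exponential time under four standard backward policies (Theorem~\ref{thm:lower}).
\end{itemize}
To our knowledge, no backward policy was previously known to make on-policy TB training polynomial on all graphs.

\section{Preliminaries}
Let $\mathcal G=(\cS,\cA)$ be a finite DAG with at least one edge, in which every state is reachable from the initial state $s_0$. Its sinks form the object set $\cX$; a stop action is an edge to a sink. The graph need not be graded. For an edge $a=(s{\to}s')$ we write $a^-=s$ and $a^+=s'$. The edges leaving and entering $s$ are $\cA(s)$ and $\In(s)$. A trajectory $\tau$ is a path from $s_0$ to some $x\in\cX$. Throughout,
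\begin{equation*}
\Delta:=\max_s|\cA(s)|,\qquad M\ge|\cA|+1,\qquad 1/\kappa\le R(x)\le\kappa,\qquad \Lambda:=M^2\kappa^2,
\end{equation*}
where $M$ is any integer with the stated property. In particular $|\cS|\le M$.

\subsection{GFlowNets}
The target is $P^*(x):=R(x)/Z^*$ with $Z^*:=\sum_xR(x)$, so $P^*(x)\ge1/(M\kappa^2)$. A forward policy $\pi_F$ is a positive distribution on each nonempty $\cA(s)$, and $P_F(\tau):=\prod_{a\in\tau}\pi_F(a)$. We write $d(s)$ and $d(a)$ for the probabilities that $\tau\sim P_F$ contains $s$ or $a$, and $P_F^\top$ for the law of its endpoint.

A backward policy $\pi_B$ is a positive distribution on each nonempty $\In(s)$. It defines $P_B(\tau|x):=\prod_{a\in\tau}\pi_B(a)$ and $P_B(\tau):=P^*(x)P_B(\tau|x)$. We write $f(s)$ and $f(a)$ for the visiting probabilities under $P_B$, so that $f(a)=\pi_B(a)f(a^+)$. Read forwards, $P_B$ is a Markov chain with policy $\bar\pi(a):=f(a)/f(a^-)$.

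The \emph{flow polytope} $\cF$ is the set of nonnegative edge functions that are conserved at all states outside $\{s_0\}\cup\cX$ and deliver $P^*(x)$ to each $x$. It consists of the edge visiting probabilities of the exact samplers, so $f\in\cF\subseteq[0,1]^{\cA}$. Its \emph{analytic center}~\citep{sonnevend1986} is
\begin{equation*}
f^\circ:=\operatorname*{argmin}_{f'\in\cF}\cB(f'),\qquad \cB(f'):=-\sum_{a\in\cA}\log f'(a).
\end{equation*}

\subsection{GFlowNet Training}
With an estimate $Z=e^z$ of $Z^*$, the TB residual and the on-policy TB loss~\citep{malkin2022} are
\begin{equation*}
\delta(\tau):=z+\log\frac{P_F(\tau)}{P_B(\tau|x)R(x)},\qquad \mathcal L_{TB}:=\E_{P_F}[\delta(\tau)^2].
\end{equation*}
A tabular policy has one logit per edge, with $\pi_F(a)\propto e^{\theta_a}$ on each $\cA(s)$. On-policy training draws $\tau\sim P_F$ and takes a gradient step on $\delta(\tau)^2/2$ with $\pi_B$ held fixed:
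\begin{equation}\label{eq:sgd}
\theta\gets\theta-\alpha\,\delta(\tau)\nabla_\theta\log P_F(\tau),\qquad z\gets z-\alpha\,\delta(\tau).
\end{equation}
In the RL formulation of \citet{niu2024}, an edge costs $\log(\pi_F(a)/\pi_B(a))$. We use the corresponding value and advantage functions, normalized by $Z^*$:
\begin{align*}
V(x)&:=-\log P^*(x), & Q(a)&:=-\log\pi_B(a)+V(a^+),\\
V(s)&:=\sum_{a\in\cA(s)}\pi_F(a)\big(\log\pi_F(a)+Q(a)\big), & A(a)&:=\log\pi_F(a)+Q(a)-V(a^-).
\end{align*}
Unlike their $Q_F$, our $Q(a)$ omits the term $\log\pi_F(a)$. Finally, $K(s):=\KL(P_F(\cdot|s),P_B(\cdot|s))$ is the divergence between the two laws of the path from $s$ onwards. By data processing, $\KL(P_F^\top,P^*)\le K(s_0)$.

\section{Backward Policy Design for Exploration}
We first identify what a backward policy should do to make the on-policy loss informative. We then construct a guide that does it, show how to learn the guide, and analyze the resulting algorithm.

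\subsection{On-policy Error Bound}
\begin{proposition}\label{prop:cert}
Let $\pi_F$, $\pi_B$ and $Z$ be arbitrary. Suppose that $\pi_F(a)\ge p$ for all $a$, and let $K_{\max}:=\max_sK(s)$. Then
\begin{equation*}
K(s_0)\le\frac{4e^{K_{\max}}}{p}\operatorname{Var}_{P_F}(\delta)\le\frac{4e^{K_{\max}}}{p}\,\mathcal L_{TB}.
\end{equation*}
\end{proposition}
The proof is in Appendix~\ref{app:cert}. The factor $1/p$ appears only once, however long the trajectories are. The obstacle is $K_{\max}$, which can grow linearly with the trajectory length. We therefore want one backward policy that explains the forward policy reasonably well \emph{from every starting state}, including states that are almost never visited.

\subsection{The Add-one Guide}
\begin{definition}[Add-one Guide]
Given $\pi_F$, define $g$ in topological order by
\begin{equation}\label{eq:g}
g(s_0):=1,\qquad g(a):=1+\pi_F(a)g(a^-),\qquad g(s):=\sum_{a\in\In(s)}g(a)\quad(s\ne s_0).
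\end{equation}
The add-one guide is the backward policy $\pi_G(a):=g(a)/g(a^+)$. Its trajectory laws are denoted by $P_G(\tau|x)$ and $P_G(\tau)$.
\end{definition}
Release one walker at $s_0$ and one on each edge, and let all of them follow $\pi_F$. Then $g$ counts the expected number of walkers that use a state or an edge, and $\pi_G$ is the time reversal of their combined flow. Without the added one in $g(a)$, we would have $g=d$, and the guide would be the posterior $P_F(\tau|x)$.

\begin{proposition}\label{prop:guide}
For any $\pi_F$, the choice $\pi_B=\pi_G$ gives $K_{\max}\le\log\Lambda$. Consequently, if $\pi_F(a)\ge p$ for all $a$, then
\begin{equation*}
\KL(P_F^\top,P^*)\le\frac{4M^2\kappa^2}{p}\,\mathcal L_{TB}.
\end{equation*}
\end{proposition}
The proof is in Appendix~\ref{app:guide}. For the uniform backward policy, Section~\ref{sec:lower} gives an example with $p=1/2$, $\kappa=1$, constant divergence and exponentially small loss.

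\begin{remark}
The hyper-grid guide of \citet{niu2024} suggested this construction. It suppresses the stop action of $\pi_F$ at states of low reward $R_0$ and renormalizes. At balance, this multiplies $P_F(\tau)$ by about $F(s)/(F(s)-R_0)$ for each such state passed, where $F(s)$ is the state flow. The add-one guide has the analogous form $P_G(\tau|x)\propto P_F(\tau)\prod_{a\in\tau}g(a)/(g(a)-1)$, but needs neither stop actions nor rewards.
\end{remark}

\subsection{RL Formulation of Coupled Training}
Since $\pi_G$ moves with $\pi_F$, the divergence $K(s_0)$ need not decrease during training. The quantity that does decrease is the total expected cost of the walkers,
\begin{equation*}
\Psi(\theta,\pi_B):=V(s_0)+\sum_{a\in\cA}Q(a).
\end{equation*}

\begin{proposition}\label{prop:pot}
For every $\theta$, the guide $\pi_G$ minimizes $\Psi(\theta,\cdot)$. Denote the minimum by $\Psi(\theta)$. With $\pi_B=\pi_G$,
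\begin{gather}
\frac{\partial\Psi}{\partial\theta_a}=g(a^-)\pi_F(a)A(a),\qquad
\E_{P_F}\Big[\delta\,\frac{\partial\log P_F}{\partial\theta_a}\Big]=d(a^-)\pi_F(a)A(a),\label{eq:grad}\\
\Psi(\theta)=K(s_0)+\sum_{a\in\cA}K(a^+)+\cB(f).\label{eq:psi}
\end{gather}
\end{proposition}
The proof is in Appendix~\ref{app:pot}. By~\eqref{eq:grad}, the on-policy gradient equals $\nabla\Psi$ up to a positive factor at each state. Thus it is a descent direction for $\Psi$, although no trajectory is ever started away from $s_0$. By~\eqref{eq:psi}, $\Psi$ is a sum of divergences and of the logarithmic barrier of $\cF$.

Computing $g$ exactly would take a pass over the whole graph. Algorithm~\ref{alg} instead keeps a weight $w(a)$ for each edge and uses
\begin{equation*}
\pi_B(a):=\frac{w(a)}{w(a^+)},\qquad w(s):=\sum_{a\in\In(s)}w(a)\quad(s\ne s_0),\qquad w(s_0):=1.
\end{equation*}
It follows the sampling pattern of Algorithm~1 of \citet{niu2024}: a forward trajectory, then a backward trajectory from its endpoint. Recursion~\eqref{eq:g} is applied along the backward trajectory only. The forward policy is never trained on that trajectory, and an iteration inspects only the edges adjacent to the two sampled paths.

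\begin{algorithm}[t]
\caption{Coupled Training with the Add-one Guide}\label{alg}
\begin{algorithmic}
\REQUIRE step size $\alpha$, bound $M\ge|\cA|+1$
\STATE $\theta\gets0$, $z\gets0$, $w(a)\gets1$ for all $a$ \quad (both policies start uniform)
\FOR{$n=0,1,2,\ldots$}
\STATE Draw $\tau\sim P_F$, and let $x$ be its endpoint
\STATE Draw $\tau'\sim P_B(\cdot|x)$
\STATE Using the current values on all right-hand sides:
\STATE \quad update $\theta$ and $z$ by~\eqref{eq:sgd} with $\tau$
\STATE \quad set $w(a)\gets1+\pi_F(a)\min\{w(a^-),M\}$ for each $a\in\tau'$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
We measure the error after $n$ iterations by
\begin{equation*}
\mathrm{Err}_n:=\KL(P_{F,n}^\top,P^*)+(z_n-\log Z^*)^2+\sum_{a\in\cA}\big(d_n(a)-f^\circ(a)\big)^2.
\end{equation*}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for every DAG and every reward, with $\Xi:=(M\kappa)^{c(1+\log\Delta)}$. If Algorithm~\ref{alg} is run with $0<\alpha\le1/\Xi$, then there is an event $\mathcal E$ of probability at least $1-\alpha\Xi$ such that
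\begin{equation*}
\E\big[\mathrm{Err}_n\,\one_{\mathcal E}\big]\le\Xi\,e^{-\alpha n/\Xi}\qquad\text{for all }n\ge0.
\end{equation*}
Almost surely on $\mathcal E$, we have $Z_n\to Z^*$, $\pi_{F,n}(a)\to f^\circ(a)/f^\circ(a^-)$ and $\pi_{B,n}(a)\to f^\circ(a)/f^\circ(a^+)$.
\end{theorem}
The proof is in Appendix~\ref{app:main} and has three ingredients. First, Proposition~\ref{prop:guide} and a duality argument show that a mean on-policy step removes an inverse-polynomial fraction of the gap $\Psi(\theta)-\cB(f^\circ)$. Second, the weights $w$ can be badly out of date in unvisited regions, but the backward trajectory finds those errors that affect the forward update. Third, no one-step probability becomes too small.

The dependence on $\Delta$ is easy to remove. Replace the $k>2$ edges leaving a state by a binary tree with $k$ leaves, that is, use a hierarchical softmax. This preserves the objects and the trajectories, gives $\Delta\le2$, and at most doubles the number of edges.

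\begin{corollary}\label{cor:all}
Let $\epsilon,q\in(0,1/2)$. On the binary form of any DAG, Algorithm~\ref{alg} with $M=2|\cA|+1$ and a suitable constant step size achieves $\mathrm{Err}_N\le\epsilon$ with probability at least $1-q$ after
\begin{equation*}
N=\mathrm{poly}(|\cA|,\kappa)\cdot\frac1q\log\frac1{q\epsilon}
\end{equation*}
iterations.
\end{corollary}
This follows from Markov's inequality with $\alpha=q/(2\Xi)$ and $N=\lceil2\Xi^2q^{-1}\log(2\Xi/(q\epsilon))\rceil$.

\begin{remark}
Optimality of $f^\circ$ gives $\sum_af'(a)/f^\circ(a)\le|\cA|$ for every $f'\in\cF$. Thus the limit visits each edge at least $1/|\cA|$ times as often as any other exact sampler does. Coverage is a conclusion of the theorem, and it is obtained without biasing the sampler or annealing the guide.
\end{remark}

\begin{remark}
Tiny or zero rewards can be handled by a floor. If $0\le R\le\kappa_0$ and $Z^*\ge1$, then adding $\epsilon/M$ to $R$ moves the target by at most $\epsilon$ in total variation and allows $\kappa=\max\{\kappa_0+1,M/\epsilon\}$.
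\end{remark}

\subsection{Related Work}
\paragraph{Backward policy design}
\citet{malkin2022} used a uniform backward policy or trained it on the TB loss. \citet{mohammadpour2024} proposed the maximum-entropy policy, which is uniform over the paths to each object and obeys a counting recursion resembling~\eqref{eq:g}. \citet{jang2024} and \citet{gritsaev2025} maximize the backward likelihood of sampled trajectories. Guides were introduced by \citet{shen2023} and coupled with policy-gradient training by \citet{niu2024}. \citet{gritsaev2025} minimize $V(s_0)$ over both policies, and prove convergence of the averaged sampler assuming that the backward policies converge and the forward learner has vanishing regret. Our potential adds to their objective one term for each edge.

\paragraph{GFlowNet training theory}
\citet{yu2025} gives sample bounds in terms of a sampling discrepancy or a lower bound on state visitation. \citet{hu2026} bound the terminal divergence by the loss and a coverage ratio. They obtain rates for general parametrizations and moving backward policies under uniform coverage. \citet{brunswic2026} freezes the backward policy and obtains rates governed by its Green operator and by the training measure. These works treat losses or model classes that we do not. They take coverage as an input, whereas Theorem~\ref{thm:main} shows how on-policy training produces it.

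\paragraph{Policy-based RL}
Global guarantees for policy gradients usually rely on a restart distribution that covers the states~\citep{kakade2002,agarwal2021,mei2020}, and softmax policy gradients can be exponentially slow~\citep{li2023}. The walkers in $\Psi$ form such a restart distribution, but it is never sampled. It acts only through the costs $-\log\pi_B$. Our hard instance is a variant of the classical combination lock~\citep{koenig1993}.

\paragraph{Exploration bonuses}
The factor $g(a)/(g(a)-1)$ resembles a count-based bonus, and concave functions of the occupancy are a known exploration objective~\citep{hazan2019}. \citet{pan2023} add intrinsic rewards to the flows of a GFlowNet, which is unbiased once those rewards vanish. A bonus placed in a normalized backward policy need not vanish. Our tracking argument borrows the residual accounting of the push method for PageRank~\citep{andersen2006}.

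\section{Comparison with Existing Backward Policies}\label{sec:lower}
We compare the designs on a graph $\mathcal G_m$ with reward $R\equiv1$. It has an outward chain $s_0=u_1\to\cdots\to u_{m+1}$ and a return chain $v_{m+1}\to\cdots\to v_1=x_0$. For $i\le m$, a corridor leads from $u_i$ to $v_i$. The corridor consists of an edge, then $m-i$ diamonds in series, then an edge; a diamond is a pair of parallel paths of length two. The state $u_{m+1}$ has two children, $v_{m+1}$ and a second sink $x_1$.

The graph has $2m^2+2m+2$ edges, all in-degrees and out-degrees are at most two, and $P^*(x_1)=1/2$. Its maximum-entropy backward policy is the uniform one (Appendix~\ref{app:lower}). By Theorem~\ref{thm:main}, Algorithm~\ref{alg} learns $P^*$ to accuracy $\epsilon$ with probability $0.99$ from $\mathrm{poly}(m)\log(1/\epsilon)$ trajectories.

We say that a run \emph{fails} if $P_F^\top(x_1)\le2^{-m/2}$ after each of its first $\lfloor2^{m/4}\rfloor$ trajectories. For $m\ge10$ the total variation error of such a run exceeds $0.46$ throughout.

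\begin{theorem}\label{thm:lower}
Let $m\ge10$.
\begin{enumerate}
\item[(i)] Consider an algorithm that starts from uniform policies and $z=0$, and leaves them unchanged as long as every trajectory it has drawn has $\delta=0$. It may draw from $P_F$, possibly tempered or mixed with the uniform policy, and from $P_B(\cdot|x)$ for objects $x$ that it has already seen. It fails with probability at least $1-2^{-m/4}$.
\item[(ii)] Fix the uniform (equivalently, maximum-entropy) backward policy. Update~\eqref{eq:sgd} with $\alpha\le1/(16m)$, started from any $(\theta_0,z_0)$, fails with probability at least $1-2^{-m/4}-\|\theta_0\|_2^2-9m\alpha z_0^2$.
\item[(iii)] Let the backward policy always be the posterior of the current forward policy. Update~\eqref{eq:sgd} with $\alpha\le1$, started from $\theta=0$ and $z=0$, fails with probability at least $1-2^{-m/4}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Part (i) covers SGD or Adam on the TB loss, with any step and batch sizes, with or without replay, and with a fixed or loss-trained backward policy. It includes the unguided coupled training of \citet{niu2024} when both gradients are estimated in TB form. Part (ii) shows that the failure does not depend on an exact initialization. The posterior in part (iii) is the exact optimizer of both the likelihood objective of \citet{gritsaev2025} and the unguided backward objective of \citet{niu2024}. It is also our guide with the added one removed.

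\section{Conclusion, Limitations and Future Work}
A backward policy can do the work of an exploratory sampler. Adding one unit of mass per edge to the time reversal of the forward policy changes the worst-case cost of on-policy TB training from exponential to polynomial, and selects a canonical exact sampler.

The convergence theorem is tabular, and its exponent is large and not optimized. It is a statement about training dynamics: a graph that can be enumerated can also be solved by dynamic programming. The bound is most informative when there are far fewer edges than trajectories. For a flat softmax with unbounded out-degree it is only quasi-polynomial. Theorem~\ref{thm:lower} makes no claim about methods with learned critics or state flows, or about separately trained samplers. We report no experiments. Propositions~\ref{prop:cert} and~\ref{prop:guide} hold for neural policies, and~\eqref{eq:g} is a local regression target for a network. Proving convergence in that setting, with a complexity measure of the model in place of $|\cA|$, is the main open problem.

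\appendix

\section{On-policy Error Bounds}
We start with standard identities, written in our notation. Let $\zeta:=z-\log Z^*$.

\begin{lemma}\label{lem:id}
For any $\pi_F$ and $\pi_B$,
\begin{gather}
K(s)=V(s)+\log f(s),\qquad Q(a)=K(a^+)-\log f(a),\label{eq:KV}\\
A(a)=\log\frac{\pi_F(a)}{\bar\pi(a)}+K(a^+)-K(a^-),\qquad \delta(\tau)=\zeta+K(s_0)+\sum_{a\in\tau}A(a).\label{eq:A}
\end{gather}
Under $P_F$, the partial sums of $A$ along $\tau$ form a martingale with mean zero. For a tabular policy, $\E_{P_F}[\delta\,\partial_{\theta_a}\log P_F]=d(a)A(a)$.
\end{lemma}
\begin{proof}
We have $\bar\pi(a)=\pi_B(a)f(a^+)/f(a^-)$. Along a path from $s$ to $x$ this gives $\prod\bar\pi=(P^*(x)/f(s))\prod\pi_B$, which proves the first identity. The formulas for $Q$ and $A$ follow by substitution. Summing $A$ along $\tau$ gives $\log(P_F(\tau)/P_B(\tau))-K(s_0)$, which proves the formula for $\delta$. The martingale property holds because $\sum_{a\in\cA(s)}\pi_F(a)A(a)=0$.

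Finally, $\partial_{\theta_a}\log P_F(\tau)=\one[a\in\tau]-\pi_F(a)\one[a^-\in\tau]$ is a martingale increment at the step leaving $a^-$. It is orthogonal to constants and to the increments at all other steps. Its product with the increment of $\sum A$ at that step has mean $d(a^-)\pi_F(a)A(a)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}\label{app:cert}
\begin{proof}
Let $\tau\sim P_F$ have states $s_0,\ldots,s_T$, where $T$ is random. Let $S_t$ be the sum of $A$ over its first $t$ edges, and put $\sigma^2:=\E S_T^2=\operatorname{Var}(\delta)$. Let $L_t$ be the product of $\bar\pi/\pi_F$ over the same edges. Then $L_t$ is a martingale with mean one, and by~\eqref{eq:A},
\begin{equation*}
e^{K(s_0)}L_t=e^{K(s_t)-S_t}.
\end{equation*}
Let $\nu$ be the first $t$ with $|S_t|>1$, or $T$ if there is none.

If $|S_\nu|>1$, then $|S_{\nu-1}|\le1$ and $L_\nu\le L_{\nu-1}/p$, so $e^{K(s_0)}L_\nu\le e^{K_{\max}+1}/p$. This case has probability at most $\E S_\nu^2\le\sigma^2$.

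Otherwise $\nu=T$ and $K(s_T)=0$, so $e^{K(s_0)}L_\nu=e^{-S_T}\le1-S_T+S_T^2$. The last expression is nonnegative on every trajectory and has mean $1+\sigma^2$.

Optional stopping now gives
\begin{equation*}
1+K(s_0)\le e^{K(s_0)}=\E\big[e^{K(s_0)}L_\nu\big]\le1+\sigma^2+\frac{e^{K_{\max}+1}}{p}\sigma^2\le1+\frac{4e^{K_{\max}}}{p}\sigma^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:guide}}\label{app:guide}
\begin{proof}
There are at most $M$ walkers, and each uses a state or an edge at most once. Hence $1\le g\le M$ on all states and edges. Since $g(a)\ge\pi_F(a)g(a^-)$, we have $\pi_F(a)/\pi_G(a)\le g(a^+)/g(a^-)$. Along any path from $s$ to $s'$, therefore,
\begin{equation}\label{eq:path}
\prod\frac{\pi_F(a)}{\pi_G(a)}\le\frac{g(s')}{g(s)}\le M.
\end{equation}
With $\pi_B=\pi_G$ this yields $V(s)\le\log M+\max_x\log(1/P^*(x))\le\log\Lambda$. Combining it with~\eqref{eq:KV}, $f\le1$ and $\pi_G\ge1/M$, we obtain
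\begin{equation}\label{eq:bounds}
0\le K(s)\le V(s)\le\log\Lambda,\qquad 0\le Q(a)\le\ell:=\log(M\Lambda),\qquad f(a)\ge f_{\min}:=\frac1{M\Lambda}.
\end{equation}
In particular $f(s)\ge f_{\min}$ for every state. The error bound follows from Proposition~\ref{prop:cert}.
\end{proof}

\section{The Potential}
In this appendix and the next two, $V,Q,A,K,f$ and $\bar\pi$ always refer to the exact guide $\pi_G$ of the current $\theta$. The symbols $\pi_B$, $P_B$ and $\delta$ in Appendices~\ref{app:track} and~\ref{app:perf} refer to the weights $w$ of the algorithm. We fix
\begin{equation*}
p:=\frac{1}{2\Delta}(eM\Lambda)^{-(1+\log\Delta)}
\end{equation*}
and call $\theta$ \emph{regular} if $\pi_F(a)\ge p$ for all $a$. The letter $C$ denotes a quantity of the form $(M\kappa/p)^k$ with an absolute constant $k$, which may change from one occurrence to the next. Since $M\ge2$, such quantities absorb absolute constants, and each is at most $(M\kappa)^{O(1+\log\Delta)}$. Unmarked norms are Euclidean.

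\subsection{Proof of Proposition~\ref{prop:pot}}\label{app:pot}
\begin{proof}
In expectation, $g(a)$ walkers pay $-\log\pi_B(a)$, and $g(a^-)\pi_F(a)$ of them also pay $\log\pi_F(a)$. Thus
\begin{equation}\label{eq:explicit}
\Psi(\theta,\pi_B)=\sum_a\Big(g(a^-)\pi_F(a)\log\pi_F(a)-g(a)\log\pi_B(a)\Big)-\sum_xg(x)\log P^*(x).
\end{equation}
By Gibbs' inequality on each $\In(s)$, the minimizer is $\pi_G$. It is interior and depends smoothly on $\theta$, so $\nabla\Psi(\theta)$ can be computed with the backward policy frozen at $\pi_G$. Differentiating the recursion for $V$ with a frozen backward policy gives
\begin{equation*}
\partial_{\theta_a}V(s)=\one[s=a^-]\,\pi_F(a)A(a)+\sum_{a'\in\cA(s)}\pi_F(a')\,\partial_{\theta_a}V(a'^+).
\end{equation*}
Hence $\partial_{\theta_a}V(s)$ is $\pi_F(a)A(a)$ times the probability of reaching $a^-$ from $s$. Summing over the walkers gives the first formula in~\eqref{eq:grad}. The second formula and~\eqref{eq:psi} follow from Lemma~\ref{lem:id}.
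\end{proof}

\subsection{Gradient Domination}
Define the gap and the ideal mean gradient by
\begin{equation*}
\Gamma:=\Psi(\theta)-\cB(f^\circ),\qquad \mu(a):=d(a)A(a).
\end{equation*}
By~\eqref{eq:psi}, $\Gamma$ is at least $\cB(f)-\cB(f^\circ)\ge0$ and at least $K(s)$ for every $s$. By~\eqref{eq:bounds} and $\cB(f^\circ)\ge0$, also $\Gamma\le M\ell\le C$. Let $\bar K:=f_{\min}^2/(16M^2)$.

\begin{lemma}\label{lem:gap}
For every $\theta$, we have $\Gamma\le CK(s_0)$. If $K(s_0)\le\bar K$, then $d(s)\ge f_{\min}/2$ for all $s$.
\end{lemma}
\begin{proof}
If $K(s_0)>\bar K$, the first claim follows from $\Gamma\le C$. So assume $K(s_0)\le\bar K$. Pinsker's inequality gives $|d(s)-f(s)|\le f_{\min}/2$, which proves the second claim.

For $s\notin\cX$, let $D_s$ be the KL divergence from $\pi_F$ to $\bar\pi$ on $\cA(s)$. The chain rule gives $K(s_0)=\sum_sd(s)D_s$, and hence, for every $s'$,
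\begin{equation}\label{eq:local}
K(s')\le\sum_sD_s\le2K(s_0)/f_{\min}.
\end{equation}

It remains to bound $\cB(f)-\cB(f^\circ)$. We use $y(s):=g(s)/f(s)$ as dual variables. Because $f(a)/f(a^+)=\pi_G(a)=g(a)/g(a^+)$, we have $f(a)y(a^+)=g(a)=1+\pi_F(a)g(a^-)$. Also $f(a)y(a^-)=\bar\pi(a)g(a^-)$. Therefore
\begin{equation*}
f(a)\big(y(a^+)-y(a^-)\big)=1+\xi(a),\qquad \xi(a):=g(a^-)\big(\pi_F(a)-\bar\pi(a)\big).
\end{equation*}
By Pinsker's inequality and~\eqref{eq:local},
\begin{equation*}
\sum_a\xi(a)^2\le2M^2\sum_sD_s\le4M^2K(s_0)/f_{\min}\le1/4.
\end{equation*}
For every $f'\in\cF$, conservation gives $\sum_af'(a)(y(a^+)-y(a^-))=\sum_xP^*(x)y(x)-y(s_0)$. Comparing $f'=f^\circ$ with $f'=f$, we get $\sum_a(1+\xi(a))f^\circ(a)/f(a)=\sum_a(1+\xi(a))$. Using $\log t\le t-1$ and then $|\xi(a)|\le1/2$,
\begin{align*}
\cB(f)-\cB(f^\circ)&=\sum_a\Big(\log\frac{(1+\xi(a))f^\circ(a)}{f(a)}-\log(1+\xi(a))\Big)\\
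&\le\sum_a\big(\xi(a)-\log(1+\xi(a))\big)\le\sum_a\xi(a)^2\le CK(s_0).
\end{align*}
Together with~\eqref{eq:psi} and~\eqref{eq:local}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pl}
The Hessian of $\Psi(\theta)$ has norm at most $C$ everywhere. If $\theta$ is regular, then
\begin{equation*}
\langle\nabla\Psi,\mu\rangle\ge\Gamma/C,\qquad \max_a|A(a)|\le C\sqrt\Gamma,\qquad \|\nabla\Psi\|\le C\sqrt\Gamma.
\end{equation*}
\end{lemma}
\begin{proof}
A path visits each state at most once, so the first and second partial derivatives of its log-probability lie in $[-1,1]$. Those of the probability of any event therefore lie in $[-2,2]$. Each value of $g$ is a sum of at most $M$ such probabilities and lies in $[1,M]$. The function $\pi_F(a)\log\pi_F(a)$ and its first and second partial derivatives in $\theta$ are bounded by absolute constants. Substituting $\pi_B(a)=g(a)/g(a^+)$ in~\eqref{eq:explicit} now proves the Hessian bound.

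Let $\theta$ be regular. By Lemma~\ref{lem:id}, the TB residual under $\pi_G$ has variance $\sum_ad(a)A(a)^2$. By~\eqref{eq:grad}, Proposition~\ref{prop:cert}, \eqref{eq:bounds} and Lemma~\ref{lem:gap},
\begin{equation*}
\langle\nabla\Psi,\mu\rangle=\sum_ag(a^-)\pi_F(a)d(a)A(a)^2\ge p\sum_ad(a)A(a)^2\ge\frac{p^2}{4\Lambda}K(s_0)\ge\frac\Gamma C.
\end{equation*}
Next, $D_s\le K(s)\le\Gamma$ gives $|\pi_F(a)-\bar\pi(a)|\le\sqrt\Gamma$. Both probabilities are at least $\min\{p,f_{\min}\}$, so $|\log(\pi_F(a)/\bar\pi(a))|\le C\sqrt\Gamma$. As $K\le\Gamma\le C\sqrt\Gamma$, the bound on $A$ follows from~\eqref{eq:A}. The bound on $\nabla\Psi$ then follows from~\eqref{eq:grad}.
\end{proof}

\section{Tracking the Guide}\label{app:track}
Algorithm~\ref{alg} keeps $1\le w(a)\le M+1$, and hence $1\le w(s)\le M^2$. Put $\bar w(s):=\min\{w(s),M\}$. Let $h(a)\in[1,M]$ be the number of edges of a longest path that begins with $a$. Define
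\begin{equation*}
r(a):=1+\pi_F(a)\bar w(a^-)-w(a),\qquad \Phi:=\sum_ah(a)|r(a)|,\qquad \hat b:=\sum_{a\in\tau'}|r(a)|,\qquad b:=\E\hat b.
\end{equation*}
The expectation is over $x\sim P_F^\top$ and $\tau'\sim P_B(\cdot|x)$. Thus $\Phi$ measures all violations of~\eqref{eq:g}, and $b$ measures those that the algorithm sees. We have $0\le\hat b\le\Phi\le M^3$. By~\eqref{eq:g},
\begin{equation}\label{eq:wg}
w(a)-g(a)=\pi_F(a)\big(\bar w(a^-)-g(a^-)\big)-r(a).
\end{equation}

\begin{lemma}\label{lem:push}
If an iteration changes $\theta$ to $\theta'$ and $\Phi$ to $\Phi'$, then $\Phi'\le\Phi-\hat b+C\|\theta'-\theta\|$.
\end{lemma}
\begin{proof}
First change $w$ to $w'$ with $\theta$ fixed. The update adds $r(a)$ to $w(a)$ for each $a\in\tau'$, so the new residuals are
\begin{equation*}
r(a)\one[a\notin\tau']+\pi_F(a)\big(\bar w'(a^-)-\bar w(a^-)\big).
\end{equation*}
An edge $a\in\tau'$ thus removes $h(a)|r(a)|$ from $\Phi$ and changes $\bar w(a^+)$ by at most $|r(a)|$. The edges leaving $a^+$ have total forward probability at most one and heights at most $h(a)-1$. So they add back at most $(h(a)-1)|r(a)|$, and the net decrease is at least $\hat b$. Changing $\theta$ afterwards moves each $r(a)$ by at most $M|\pi_F'(a)-\pi_F(a)|\le C\|\theta'-\theta\|$.
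\end{proof}

The next lemma shows that the error in the forward update is controlled by the violations that the algorithm sees, however poor the coverage is. Let $\eta(\tau):=\log P_G(\tau|x)-\log P_B(\tau|x)$.

\begin{lemma}\label{lem:track}
For all $\theta$ and all weights $w(a)\in[1,M+1]$,
\begin{equation*}
\max_\tau|\eta(\tau)|\le C\Phi,\qquad \E_{P_F}|\eta|\le Cb,\qquad \Phi\le C(b+\Gamma).
\end{equation*}
\end{lemma}
\begin{proof}
Define the relative errors
\begin{equation*}
\omega(a):=\frac{|w(a)-g(a)|}{w(a)},\qquad \omega(s):=\sum_{a\in\In(s)}\pi_B(a)\omega(a)=\frac{1}{w(s)}\sum_{a\in\In(s)}|w(a)-g(a)|,
\end{equation*}
with $\omega(s_0)=0$, and let $\Omega(\tau):=\sum_{s\in\tau}\omega(s)$. Then $\omega\le M$ and $\Omega\le M^2$. Also $|w(s)-g(s)|\le w(s)\omega(s)$, and the same bound holds for $|w(a)-g(a)|$ when $a\in\In(s)$.

\emph{Step 1: errors are caused by residuals upstream.} We claim that
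\begin{equation}\label{eq:omega}
\omega(a)\le M|r(a)|+\omega(a^-).
\end{equation}
This is clear if $|r(a)|\ge1$. Otherwise, with $s=a^-$, we have $\pi_F(a)\bar w(s)=w(a)-1+r(a)\le w(a)$. Since $g(s)\le M$, we also have $|\bar w(s)-g(s)|/\bar w(s)\le|w(s)-g(s)|/w(s)\le\omega(s)$. Then~\eqref{eq:wg} gives $|w(a)-g(a)|\le w(a)\omega(s)+|r(a)|$, which proves~\eqref{eq:omega}.

Iterating~\eqref{eq:omega} shows that $\omega(s)$ is at most $M$ times the expected sum of $|r|$ along a $\pi_B$-path from $s$ back to $s_0$. In particular $\omega(s)\le M\Phi$. An edge of $\tau'$ precedes at most $M$ states of $\tau'$, so the Markov property gives $\E\,\Omega(\tau')\le M^2b$.

\emph{Step 2: from $P_B$ to $P_G$.} On $\In(s)$, the total variation distance between $\pi_B$ and $\pi_G$ is at most
\begin{equation*}
\frac{1}{2w(s)}\Big(\sum_{a\in\In(s)}|w(a)-g(a)|+|w(s)-g(s)|\Big)\le\omega(s).
\end{equation*}
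Couple the two backward chains from $x$ until they first disagree. This shows that the total variation distance between $P_B(\cdot|x)$ and $P_G(\cdot|x)$ is at most $\E_{P_B(\cdot|x)}\Omega$. As $\Omega\le M^2$,
\begin{equation*}
\sum_xP_F^\top(x)\,\E_{P_G(\cdot|x)}\Omega\le(1+M^2)\,\E\,\Omega(\tau')\le Cb.
\end{equation*}

\emph{Step 3: from $P_G$ to $P_F$.} Let $P_F(x|s)$ be the probability of ending at $x$ when started from $s$. Summing~\eqref{eq:path} over the paths from $s$ to $x$ gives $P_G(s\in\tau|x)\ge P_F(x|s)/M$. Also $P_F^\top(x)\ge d(s)P_F(x|s)$. By the Cauchy--Schwarz inequality and $|\cX|\le M$,
\begin{equation*}
\sum_xP_F^\top(x)P_G(s\in\tau|x)\ge\frac{d(s)}M\sum_xP_F(x|s)^2\ge\frac{d(s)}{M^2}.
\end{equation*}
Multiplying by $\omega(s)$, summing over $s$ and using Step 2, we obtain
\begin{equation}\label{eq:seen}
\E_{P_F}\Omega=\sum_sd(s)\omega(s)\le Cb.
\end{equation}

\emph{Step 4: conclusion.} All values of $w$ and $g$ are at least one, so
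\begin{equation*}
|\log\pi_B(a)-\log\pi_G(a)|\le|w(a)-g(a)|+|w(a^+)-g(a^+)|\le2M^2\omega(a^+).
\end{equation*}
Thus $|\eta|\le2M^2\Omega$, and the first two claims follow from $\omega(s)\le M\Phi$ and~\eqref{eq:seen}.

If $K(s_0)>\bar K$, then $\Phi\le M^3\le C\Gamma$. Otherwise, Lemma~\ref{lem:gap} and~\eqref{eq:seen} give $\omega(s)\le Cb$ for all $s$. By~\eqref{eq:wg}, $|r(a)|\le M^2(\omega(a^-)+\omega(a^+))\le Cb$ for all $a$, so $\Phi\le Cb$.
\end{proof}

\section{Performance Analysis}\label{app:perf}
Let $Y:=\Gamma+\zeta^2+\Phi^2$. By Lemma~\ref{lem:id} applied to $\pi_G$, the residual used by the algorithm is
\begin{equation*}
\delta(\tau)=\zeta+K(s_0)+\sum_{a\in\tau}A(a)+\eta(\tau).
\end{equation*}
Consider one iteration from a regular $\theta$. Primes denote the new values, and expectations are conditional on the past. Lemmas~\ref{lem:id}, \ref{lem:pl} and~\ref{lem:track}, together with $\|\nabla\log P_F\|\le\sqrt M$, give
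\begin{equation}\label{eq:step}
|\delta|\le C\sqrt Y,\qquad \|\theta'-\theta\|\le C\alpha\sqrt Y,\qquad \E[\theta'-\theta]=-\alpha(\mu+\beta),\qquad \|\beta\|\le Cb,
\end{equation}
where $\beta:=\E_{P_F}[\eta\nabla\log P_F]$. The first two bounds hold for every sampled trajectory.

\begin{lemma}\label{lem:drift}
There are $\lambda_1,\lambda_2\in[1/C,1]$ such that $L:=\Gamma+\lambda_1\zeta^2+\lambda_2\Phi^2$ satisfies $\E L'\le(1-\alpha/C)L$ whenever $\theta$ is regular and $\alpha\le1/C$.
\end{lemma}
\begin{proof}
Put $U:=\Gamma+\zeta^2+\Phi b$. Lemma~\ref{lem:track} and $\Phi\le M^3$ give $\Phi^2\le C(\Phi b+\Gamma)$, so $Y\le CU$. We also use $b^2\le\Phi b$, $K(s_0)^2\le C\Gamma$ and $\alpha\le1$. By Lemma~\ref{lem:pl} and~\eqref{eq:step},
\begin{equation*}
\E\Gamma'-\Gamma\le-\alpha\Gamma/C+C\alpha\sqrt\Gamma\,b+C\alpha^2Y.
\end{equation*}
By Young's inequality, the middle term is at most half the magnitude of the first plus $C\alpha b^2$. Since $\E\delta=\zeta+K(s_0)+\E\eta$,
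\begin{equation*}
\E\zeta'^2-\zeta^2=-2\alpha\zeta\,\E\delta+\alpha^2\E\delta^2\le-\alpha\zeta^2+\alpha\big(K(s_0)+Cb\big)^2+C\alpha^2Y.
\end{equation*}
By Lemma~\ref{lem:push} and $0\le\hat b\le\Phi\le\sqrt Y$,
\begin{equation*}
\Phi'^2\le\big(\Phi-\hat b+C\alpha\sqrt Y\big)^2\le\Phi^2-\Phi\hat b+C\alpha Y.
\end{equation*}
Hence there is a single $C_0\ge1$, of the same form as $C$, such that $Y\le C_0U$ and
\begin{align*}
\E\Gamma'-\Gamma&\le-\alpha\Gamma/C_0+C_0\alpha\Phi b+C_0\alpha^2U,\\
\E\zeta'^2-\zeta^2&\le-\alpha\zeta^2+C_0\alpha(\Gamma+\Phi b)+C_0\alpha^2U,\\
\E\Phi'^2-\Phi^2&\le-\Phi b+C_0\alpha U.
\end{align*}
Take $\lambda_1:=1/(2C_0^2)$ and $\lambda_2:=\lambda_1/(4C_0)$. Adding the three inequalities with weights $1,\lambda_1,\lambda_2$ gives
\begin{equation*}
\E L'-L\le-\lambda_1\alpha U+(3C_0\alpha-\lambda_2)\Phi b+\Big(2C_0\alpha+\frac{\lambda_1}4\Big)\alpha U.
\end{equation*}
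For $\alpha\le1/(24C_0^4)$, the right side is at most $-\lambda_1\alpha U/2\le-\alpha Y/(4C_0^3)\le-\alpha L/(4C_0^3)$.
\end{proof}

To keep the iterates regular we need the following deterministic fact. Let $H_k:=\sum_{j=1}^k1/j\le1+\log k$.

\begin{lemma}\label{lem:range}
Let $\psi_0=0,\psi_1,\psi_2,\ldots$ be vectors in $\mathbb R^k$, each with coordinate sum zero, and let $B\ge0$. Suppose that $\psi_{n+1}(i)<\psi_n(i)$ implies $\psi_{n+1}(i)\ge\max_j\psi_{n+1}(j)-B$. Then $\max_i\psi_n(i)-\min_i\psi_n(i)\le BH_k$ for all $n$.
\end{lemma}
\begin{proof}
The largest coordinate is always nonnegative, so no coordinate ever falls below $-B$. It suffices to show that for every nonempty index set $I$, the average $\psi_n(I)$ of the coordinates in $I$ is at most $B(H_k-H_{|I|})$. Indeed, for $|I|=1$ this bounds the largest coordinate by $B(H_k-1)$.

The claim holds if $n=0$ or $|I|=k$. We use induction on $n$ and, for fixed $n$, downward induction on $|I|$. If $\psi_n(I)\le\psi_{n-1}(I)$, we are done. Otherwise some coordinate $i\notin I$ has just decreased, so $\psi_n(i)\ge\psi_n(I)-B$. Then
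\begin{equation*}
\psi_n(I)\le\psi_n(I\cup\{i\})+\frac B{|I|+1}\le B(H_k-H_{|I|+1})+\frac B{|I|+1}=B(H_k-H_{|I|}).\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Choose $c$ so that $\Xi$ exceeds each of the finitely many quantities $C$ in this proof and in Lemma~\ref{lem:drift}. Let $\nu$ be the first $n$ for which $\theta_n$ is not regular, and let $\mathcal E:=\{\nu=\infty\}$. The initial policy is regular. Moreover $Y_0\le C$, because $|\zeta_0|\le\log(M\kappa)$. Lemma~\ref{lem:drift} and $L\le Y\le CL$ give
\begin{equation}\label{eq:decay}
\E\big[Y_n\one[\nu>n]\big]\le Ce^{-\alpha n/C}.
\end{equation}
Summing over $n$, and using Jensen's inequality for the second bound, we get
\begin{equation}\label{eq:sums}
\E\sum_{n<\nu}Y_n\le C/\alpha,\qquad \E\sum_{n<\nu}\sqrt{Y_n}\le C/\alpha.
\end{equation}

\emph{The accumulated bias and noise are small.} Let $\tilde\theta_n:=-\alpha\sum_{j<n}\mu_j$. By~\eqref{eq:step}, for $n\le\nu$,
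\begin{equation*}
\theta_n-\tilde\theta_n=-\alpha\sum_{j<n}\beta_j+W_n,
\end{equation*}
where $W$ is a martingale stopped at $\nu$. By~\eqref{eq:step} and~\eqref{eq:sums}, $\sup_n\E\|W_n\|^2\le C\alpha^2\,\E\sum_{n<\nu}Y_n\le C\alpha$. Summing Lemma~\ref{lem:push} over $n<\nu$ gives
\begin{equation*}
\E\sum_{n<\nu}b_n\le\Phi_0+C\alpha\,\E\sum_{n<\nu}\sqrt{Y_n}\le C,
\end{equation*}
so $\E\sum_{n<\nu}\alpha\|\beta_n\|\le C\alpha$. By Doob's and Markov's inequalities, with probability at least $1-C\alpha$,
\begin{equation}\label{eq:close}
\|\theta_n-\tilde\theta_n\|_\infty\le1/4\qquad\text{for all finite }n\le\nu.
\end{equation}

\emph{On this event the iterates stay regular.} Fix a state $s\notin\cX$ and restrict all vectors to $\cA(s)$. The coordinates of $\mu_n$ sum to zero, and hence so do those of $\tilde\theta_n$. Let $n<\nu$ and suppose that $\tilde\theta_{n+1}(a)<\tilde\theta_n(a)$. Then $A_n(a)>0$, so by~\eqref{eq:bounds},
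\begin{equation*}
\theta_n(a)-\max_{a'}\theta_n(a')\ge\log\pi_{F,n}(a)>V_n(s)-Q_n(a)\ge-\ell.
\end{equation*}
Since $\alpha\|\mu_n\|_\infty\le C\alpha\le1/4$, \eqref{eq:close} gives $\|\tilde\theta_{n+1}-\theta_n\|_\infty\le1/2$. Therefore $\tilde\theta_{n+1}(a)\ge\max_{a'}\tilde\theta_{n+1}(a')-(\ell+1)$.

Lemma~\ref{lem:range} thus applies up to time $\nu$ with $B=\ell+1$. Using~\eqref{eq:close} again, the logits at $s$ differ by at most $(\ell+1)(1+\log\Delta)+1/2$ at every finite time $n\le\nu$. Hence
\begin{equation*}
\pi_{F,n}(a)\ge\Delta^{-1}e^{-1/2}(eM\Lambda)^{-(1+\log\Delta)}>p.
\end{equation*}
This holds at every state, so $\nu$ cannot be finite. We conclude that $\mathcal E$ has probability at least $1-C\alpha$.

\emph{The error is controlled by $Y$.} We have $\KL(P_F^\top,P^*)\le K(s_0)\le\Gamma$, and $|d(a)-f(a)|^2\le K(s_0)/2$ by Pinsker's inequality. The function $\cB$ is $1$-strongly convex on $(0,1]^{\cA}$, so $\|f-f^\circ\|^2\le2(\cB(f)-\cB(f^\circ))\le2\Gamma$. Hence $\mathrm{Err}_n\le CY_n$, and~\eqref{eq:decay} gives the stated rate.

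By~\eqref{eq:sums}, $Y_n\to0$ almost surely on $\mathcal E$. Then $z_n\to\log Z^*$, and both $d_n$ and $f_n$ tend to $f^\circ>0$. Also $\pi_{B,n}-\pi_{G,n}\to0$, because $\omega(s)\le M\Phi$. The limits of the two policies follow from $\pi_F(a)=d(a)/d(a^-)$ and $\pi_G(a)=f(a)/f(a^+)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}
We first record the structure of $\mathcal G_m$. There are $2^{m-i}$ trajectories through the $i$th corridor and one through $v_{m+1}$, so $2^m$ trajectories end at $x_0$. Each of them contains exactly $m$ states with two parents. Under the uniform backward policy, each therefore has $P_B(\tau|x_0)=2^{-m}$. A single trajectory ends at $x_1$. Thus the uniform backward policy is also the maximum-entropy one.

A trajectory that avoids $u_{m+1}$ contains exactly $m$ states with two children. With uniform policies and $z=0$, it has $P_F(\tau)=2^{-m}$ and $\delta(\tau)=0$. The two trajectories through $u_{m+1}$ have forward probability $2^{-m-1}$ each, and their residuals are $-\log2$ and $-(m+1)\log2$. So $\mathcal L_{TB}=O(m^22^{-m})$, although $P_F^\top(x_1)=2^{-m-1}$.

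\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $N:=\lfloor2^{m/4}\rfloor$.

(i) Until a drawn trajectory contains $u_{m+1}$, all residuals are zero, the policies remain uniform, and $x_0$ is the only object seen. Tempering or mixing does not change a uniform policy. Each new trajectory, forward or backward, therefore contains $u_{m+1}$ with probability $2^{-m}$. A union bound over $N$ trajectories proves the claim.

(ii) We may assume $\|\theta_0\|\le1$. Run the same update on the graph with $x_1$ deleted, omitting the logits at $u_{m+1}$. The two runs can be coupled to agree until $u_{m+1}$ is first visited. We show that the second run stays in the unit ball with high probability.

In that run every trajectory makes $m$ binary choices. At a state $s$ with two edges $a_1,a_2$, put $y_s:=(\theta_{a_1}-\theta_{a_2})/2$. Let $\varepsilon_s=1$ if $a_1$ is chosen and $\varepsilon_s=-1$ otherwise. The chosen edge has probability $e^{\varepsilon_sy_s}/(2\cosh y_s)$. With sums over the binary states of $\tau$, we obtain $\delta=z+W+J$, where
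\begin{equation*}
W:=\sum_sy_s(\varepsilon_s-\tanh y_s)=\langle\theta,\nabla\log P_F(\tau)\rangle,\qquad J:=\sum_s\big(y_s\tanh y_s-\log\cosh y_s\big).
\end{equation*}
Suppose $\|\theta\|\le1$, so that $\sum_sy_s^2\le1/2$. Each term of $J$ lies in $[0,y_s^2/2]$, so $0\le J\le1/4$. The terms of $W$ are martingale increments, and $\cosh^2y_s\le2$. Hence $\E W=0$ and
\begin{equation*}
\E W^2=\E\sum_s\frac{y_s^2}{\cosh^2y_s}\ge\E J\ge4\,\E J^2.
\end{equation*}
It follows that $\E[\delta W]\ge\E W^2/2$ and $\E\delta^2\le3z^2+4\,\E W^2$. Since $\|\nabla\log P_F\|^2\le2m$,
\begin{align*}
\E\|\theta'\|^2-\|\theta\|^2&\le-\alpha\,\E W^2+2m\alpha^2\,\E\delta^2,\\
\E z'^2-z^2&\le-\alpha z^2+\tfrac14\alpha\,\E W^2+\alpha^2\,\E\delta^2.
\end{align*}
Let $\lambda:=9m\alpha\le1$. The expected increment of $\|\theta\|^2+\lambda z^2$ is at most
\begin{equation*}
\big(12m\alpha-\tfrac34\big)\alpha\,\E W^2+(9m\alpha-\lambda)\alpha z^2\le0.
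\end{equation*}
By the maximal inequality for nonnegative supermartingales, $\|\theta\|$ ever exceeds one with probability at most $\|\theta_0\|^2+9m\alpha z_0^2$.

While $\|\theta\|\le1$, we have
\begin{equation*}
d(u_{m+1})\le2^{-m}\exp\Big(\sum_{i\le m}|y_{u_i}|\Big)\le2^{-m}e^{\sqrt{m/2}}\le2^{-m/2}.
\end{equation*}
So $u_{m+1}$ is visited within $N$ iterations, before the run leaves the ball, with probability at most $2^{-m/4}$. Outside these two events, the runs agree and $P_F^\top(x_1)\le d(u_{m+1})\le2^{-m/2}$ throughout.

(iii) Let $\rho_n:=P_{F,n}^\top(x_1)$, so that $\rho_0=2^{-m-1}$. Under the posterior, every trajectory ending at $x_0$ has $\delta=z_n+\log(1-\rho_n)$. We show by induction that for $n\le N$, as long as $x_1$ has not been drawn, $\rho_n\le2^{-m}$ and $z_n\in[0,2^{1-m}]$.

If this holds up to time $n<N$, then $-\log(1-\rho_n)\in[0,2^{1-m}]$. The next value $z_{n+1}$ is a convex combination of this number and $z_n$, and $|\delta|\le2^{1-m}$. Each logit moves by at most $|\delta|$. Since $\log\rho_n$ is a sum of $m+1$ log-probabilities, it moves by at most $(m+1)2^{2-m}$ per iteration. For $m\ge10$ we have $N(m+1)2^{2-m}\le\log2$, which closes the induction. The probability of drawing $x_1$ in the first $N$ iterations is therefore at most $N2^{-m}\le2^{-m/4}$.
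\end{proof}

\end{document}
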